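# The Duration of Early Learning and the Speed of Memorization in Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on binary outcomes typically improves its probability estimates for a while and then overfits. For high-dimensional logistic regression, Liu et al. (2022) proved that the expected error of gradient descent decreases during a short initial window, and that the predictions collapse to 0 and 1 when the ratio $p/n$ of dimension to sample size exceeds a threshold $\kappa^*$. We sharpen both statements. With high probability, the realized error decreases for a training time of order at least $\log(1+n/p)$, and this order cannot be improved in general. For $\sqrt n\ll p\le\kappa_0n$, with $\kappa_0$ a small constant, we determine the shape of the entire learning curve. Below a critical initialization radius it is U-shaped, and we locate its minimum to within one iteration. Above that radius it decreases forever. We also find the rate of collapse, with exact constants. At training time $t$, the predicted variance decays like $1/\log t$ above $\kappa^*$. It also vanishes at $\kappa^*$ itself, at the much faster rate $(\log t)^{3/4}/\sqrt{t\log\log t}$.

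## 1 Introduction

*When should training stop? If it does not stop, how soon will the model claim certainty?* These questions arise whenever the probability of an uncertain event must be learned from observed outcomes. Liu et al. (2022) found that neural networks trained for this task go through *early learning*, in which the estimates improve, followed by *memorization*, in which they collapse to 0 or 1. Their Theorem 4.1 reproduces both phenomena in a logistic model.

That theorem describes the start of training and its limit. It does not say when the improvement ends, whether it ends below the separability threshold, or how fast the collapse is. We address these questions in the same model, with three contributions.

- We prove that early learning lasts a time of order at least $\log(1+n/p)$ at every aspect ratio, for the realized error and not only its expectation. We prove a matching upper bound when $p/n$ is large.
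- When $p/n$ is small, we determine whether and when the error starts to rise. Overfitting already appears at $p\asymp\sqrt n$, far below separability, and it undergoes a phase transition in the size of the initialization.
- We extend collapse to the threshold $\kappa^*$ and compute its exact rate at and above $\kappa^*$, at training times that do not grow with $n$.

## 2 Problem Formulation

The data are $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_p)$, $y_i\in\{\pm1\}$ and
$$\mathbb P(y_i=1\mid x_i)=\sigma(\langle\theta^*,x_i\rangle),\qquad \sigma(z)=(1+e^{-z})^{-1},\qquad \|\theta^*\|=\gamma>0 .$$
With $\ell(z)=\log(1+e^{-z})$, gradient descent on the cross entropy is
$$\theta_{k+1}=\theta_k-\eta\nabla L_n(\theta_k),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell(y_i\langle\theta,x_i\rangle).$$
The initialization $\theta_0$ is independent of the data and uniform on the sphere of radius $\gamma_0\ge0$. We keep $\gamma,\gamma_0$ fixed and call $t=\eta k$ the training time. "With high probability" (w.h.p.) means with probability tending to one as $n,p\to\infty$.

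## 3 Evaluation Metrics

**Error of the probabilities.** For a fresh $x\sim\mathcal N(0,I_p)$, let
$$M(\theta)=\mathbb E_x\big(\sigma(\langle\theta,x\rangle)-\sigma(\langle\theta^*,x\rangle)\big)^2 .$$
We do not average over the training set.

**Definition 3.1.** The *turning point* is $k^*=\min\{k\geq0:M(\theta_{k+1})\ge M(\theta_k)\}$, with $k^*=\infty$ if the error decreases forever.

**Predicted uncertainty.** The prediction $\hat p=\sigma(\langle\theta,x\rangle)$ satisfies $\mathbb E_x[\hat p(1-\hat p)]=\mu(\|\theta\|)$, where $\mu(r)=\mathbb E\sigma'(rZ)$ and $Z\sim\mathcal N(0,1)$. Since $\mu(r)\sim1/(\sqrt{2\pi}\,r)$ as $r\to\infty$, the growth of $\|\theta_k\|$ gives the rate of collapse.

## 4 Early Learning and Memorization

Let $\kappa^*$ be the separability threshold of Candès and Sur (2020).

**Theorem 4.1 (Informal).** *For a small enough step size, the following hold w.h.p.*

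1. *At every aspect ratio, $k^*\ge c\,\eta^{-1}\log(1+n/p)$. If $p\ge Cn$, every iterate after step $Cn/(\eta p)$ is worse than the initialization.*
2. *Let $\sqrt n\ll p\le\kappa_0n$. There is a critical radius $\gamma_c>\gamma$. If $\gamma_0>\gamma_c$, the error decreases forever. If $\gamma_0<\gamma_c$, it increases at every step after $k^*$, and*
$$\Big|k^*-\frac{\log(An/(Kp))}{\log(1/\beta)}\Big|<1$$
*for constants $A,K,\beta$ defined in Appendix A.*
3. *Let $p/n\to\kappa$. The iterates stay bounded if $\kappa<\kappa^*$. Otherwise, for large $t$ and explicit constants $c_*,\varpi$,*
$$\|\theta_k\|\sim\frac{\sqrt{c_*\,t\log\log t}}{(\log t)^{3/4}}\quad(\kappa=\kappa^*),\qquad\qquad\|\theta_k\|\sim\frac{\log t}{\varpi}\quad(\kappa>\kappa^*).$$

Appendix A gives the precise statements and proofs.

Part 1 implies the early-learning theorem of Liu et al., whose time window does not grow with $n/p$. It rests on the fact that the negative population gradient of the cross entropy is a descent direction for $M$ at every $\theta\ne\theta^*$.

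In part 2, the direction of the iterate settles before its norm does, and the limiting norm is slightly too large for that direction. A trajectory that arrives from inside passes the best norm and then deteriorates. A trajectory that arrives from outside never reaches the best norm and keeps improving.

The critical law in part 3 holds on both sides of $\kappa^*$ as long as $t\log^2t\le|\kappa-\kappa^*|^{-2}$. It is within logarithmic factors of $\sqrt t$, the fastest growth possible for stable gradient descent on a nonnegative convex loss. Memorization is therefore far faster at the threshold than in a heavily overparametrized model.

## 5 Related Work

**Early-stopping guarantees** bound the error at a suitable iterate. Wu et al. (2025) show that early-stopped gradient descent is calibrated while its limit is not. Paik et al. (2026) and Buna et al. (2026) give related risk bounds. In our model, Chen and Mazumdar (2026) prove geometric convergence to a ball of radius $O(\sqrt{p/n})$ around $\theta^*$ when $n\gtrsim p\log n$, using the population Hessian structure that we also use. Some of these works allow general covariances or track the dependence on $\gamma$, which we do not. Their bounds do not determine the signs of the increments of $M$.

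**High-dimensional asymptotics** describe the likelihood maximizer (Sur and Candès, 2019), its regularized versions (Salehi et al., 2019) and the max-margin classifier (Montanari et al., 2020). Mean-field equations characterize trajectories implicitly on bounded time intervals (Celentano et al., 2021). Bai et al. (2021) proved that the likelihood maximizer is overconfident for small $p/n$. Our expansion of it follows classical bias calculations (Cordeiro and McCullagh, 1991), and the scale $p\asymp\sqrt n$ is familiar from Portnoy (1988).

**Implicit-bias results** give logarithmic growth on a fixed separable dataset (Soudry et al., 2018; Ji and Telgarsky, 2019). Above the threshold we use their logarithmic comparator, and add that the exact constant is reached in a time independent of $n$. Beck et al. (2025) study slow dynamics near separability in a different model, whose two-point simplification has $\log\log t$ growth at criticality. Critical power laws for random-feature models are studied in *Universality and Equivalence Classes in Machine Learning Dynamics* (arXiv:2612.38108). We know of no earlier derivation of the critical law in part 3 or of the dichotomy in part 2.

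## 6 Conclusion

We have determined the rate of collapse at every aspect ratio where it occurs, and the duration of early learning for small and large aspect ratios. For intermediate ratios we prove only the lower bound on $k^*$. The shape of the learning curve there remains open, as does the case $\gamma_0=\gamma_c$.

## Appendix A. Analysis of the Model

Let $u=\theta^*/\gamma$. We write $\theta=mu+w$ with $w\perp u$, $s=\|w\|$ and $r=\|\theta\|$. The matrix $X$ has rows $x_i$, the variables $Z,W$ are independent standard normals, and $z_\pm=\max(\pm z,0)$. We use without comment that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$.

Gaussian integration by parts shows that $L=\mathbb EL_n$ satisfies
$$\nabla L(\theta)=\mu(r)\theta-h(\gamma)u,\qquad h(r)=r\mu(r).\tag{1}$$
Its Hessian has eigenvalue $h'(r)=\mathbb E[Z^2\sigma'(rZ)]>0$ along $\theta$ and $\mu(r)\le1/4$ on $\theta^\perp$. Since $\mu'<0$ on $(0,\infty)$, we have $\lambda_1:=h'(\gamma)<\lambda_2:=\mu(\gamma)$. Define
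$$\beta=1-\eta\lambda_1,\quad\beta_2=1-\eta\lambda_2,\quad B_j=\mathbb E[Z^{2j}\sigma'(\gamma Z)^2],\quad K=\frac1{2\gamma\lambda_1}+\frac{B_0+B_1}{4\gamma\lambda_2B_1}.$$
Gradient descent on $L$, started orthogonally to $u$, is the recursion
$$m_{k+1}=m_k+\eta\big(h(\gamma)-\mu(r_k)m_k\big),\quad s_{k+1}=(1-\eta\mu(r_k))s_k,\quad(m_0,s_0)=(0,\gamma_0),\tag{2}$$
with $r_k^2=m_k^2+s_k^2$. Lemma A.7 shows that $A=\lim_k\beta^{-k}(\gamma-m_k)$ exists and changes sign at a single value $\gamma_c$ of $\gamma_0$.

The first theorem concerns early learning.

**Theorem A.1.** *There are $\eta_0,c,C>0$, depending only on $\gamma,\gamma_0$, such that the following hold for $0<\eta\le\eta_0/(1+p/n)$.*

*(a) With probability at least $1-Ce^{-c\min(n,p)}$,*
$$M(\theta_{k+1})\le M(\theta_k)-c\eta\min(1,p/n)\qquad\text{for all }0\le k\le c\eta^{-1}\log(1+n/p).$$

*(b) If $p\ge Cn$, then with probability at least $1-Ce^{-cn}$, $M(\theta_k)>M(\theta_0)$ for all $k\ge Cn/(\eta p)$.*

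*(c) Fix $\eta$ and $\gamma_0\ne\gamma_c$. There is $\kappa_0>0$ such that, if $p/\sqrt n\to\infty$ and $p/n\le\kappa_0$, the following holds w.h.p. If $\gamma_0>\gamma_c$, then $k^*=\infty$. If $\gamma_0<\gamma_c$, then $M(\theta_{k+1})>M(\theta_k)$ for all $k>k^*$, and*
$$\Big|k^*-\frac{\log(An/(Kp))}{\log(1/\beta)}\Big|<1 .$$

*(d) Fix $\eta$ and $\gamma_0\ne\gamma_c$. If $p\to\infty$ and $p/\sqrt n\to\zeta\in[0,\infty)$, then*
$$\mathbb P(k^*<\infty)\to\mathbb P\big(Z\le\operatorname{sign}(\gamma_c-\gamma_0)K\sqrt{\lambda_1}\,\zeta\big).$$

Since $0\le M\le1$, part (a) also gives monotonicity of $\mathbb EM(\theta_k)$ on the same range when $p/n\to\kappa>0$ and $n$ is large.

For the second theorem, let $G$ be independent of $W$ and distributed as $y_1\langle u,x_1\rangle$. Its density is $2\sigma(\gamma z)\varphi(z)$, where $\varphi$ is the normal density. The separability threshold is
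$$\kappa^*=\min_{c\in\mathbb R}\mathbb E(cG+W)_-^2 .$$
The objective is strictly convex and coercive, with negative derivative at $0$, so its minimizer $c$ is unique and positive. Let $(\rho,\varsigma)$ be the unit vector proportional to $(c,1)$, and put
$$F=(\rho G+\varsigma W)_-,\qquad c_*=\mathbb EF .$$
If $p/n\to\kappa>\kappa^*$, then by Montanari et al. (2020, Corollary 2.1) the maximum margin $\max_{\|\theta\|=1}\min_iy_i\langle\theta,x_i\rangle$ converges almost surely to
$$\varpi=\inf\{a\ge0:\|(a-mG-sW)_+\|_2>\sqrt\kappa\,s\ \text{ for all }m,s\ge0\text{ with }m^2+s^2=1\}>0 .$$

**Theorem A.2.** *Let $p/n\to\kappa\in(0,\infty)$. Fix $0<\eta<4/(1+\sqrt\kappa)^2$ and $\delta>0$, and write $t=\eta k$.*

*(a) If $\kappa<\kappa^*$, there is a constant $C$ such that w.h.p. $\sup_k\|\theta_k\|\le C$.*

*(b) There is $t_0=t_0(\delta,\gamma,\gamma_0,\eta)$ such that, for each fixed $k$ with $t\ge t_0$ and $|\kappa-\kappa^*|\le1/(\sqrt t\log t)$, w.h.p.*
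$$\Big|\frac{\|\theta_k\|^2(\log t)^{3/2}}{c_*\,t\log\log t}-1\Big|\le\delta .$$

*(c) If $\kappa>\kappa^*$, there is $k_0$ independent of $n$ such that w.h.p. $\big|\varpi\|\theta_k\|/\log t-1\big|\le\delta$ for all $k\ge k_0$ simultaneously.*

Part (a) is essentially known from Sur and Candès (2019) and is included for completeness. We prove Theorem A.2 first.

### A.1 Memorization

The function $L_n$ is convex and $\|X\|^2/(4n)$-smooth. If $\eta\le4n/\|X\|^2$, then $L_n(\theta_k)$ is nonincreasing and the standard inequality
$$\|\theta_{k+1}-v\|^2\le\|\theta_k-v\|^2+2\eta\big(L_n(v)-L_n(\theta_{k+1})\big)\tag{3}$$
holds for every $v$. Under the hypotheses of Theorem A.2 this is the case w.h.p. Also w.h.p., $\theta_0$ and hence all iterates lie in the convex set $\mathcal S=\{L_n\le1+\gamma_0\}$, which contains $0$.

For a random variable $\alpha=\alpha(G,W)$ and a continuous concave function $\mathcal H$ on $[0,1]$, define
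$$N(\alpha)=\big(\mathbb E\alpha G,\ \mathbb E\alpha W+\sqrt\kappa\|\alpha\|_2\big),$$
$$\Phi(m,s)=\sup_{0\le\alpha\le1}\{\mathbb E\mathcal H(\alpha)-\langle(m,s),N(\alpha)\rangle\},\qquad f(R)=\min_{m^2+s^2\le R^2,\ s\ge0}\Phi(m,s).$$
Both $\Phi$ and $f$ are convex. Let $L_n^{\mathcal H}$ be the empirical risk for the loss $z\mapsto\max_{\alpha\in[0,1]}\{\mathcal H(\alpha)-\alpha z\}$. Unless stated otherwise $\mathcal H$ is the binary entropy, for which $L_n^{\mathcal H}=L_n$.

The next reduction is standard; compare Salehi et al. (2019).

**Lemma A.3.** *For fixed $R,\iota>0$, w.h.p. $L_n^{\mathcal H}(\theta)\ge\Phi(m,s)-\iota$ for all $\|\theta\|\le R$, and $\min_{\|\theta\|\le r}L_n^{\mathcal H}\le f(r)+\iota$ for all $r\le R$.*

*Proof.* We use the Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $\tilde X,g,g'$ have independent standard normal entries. For continuous $\psi$ and compact constraint sets, put
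$$V=\min_w\max_\alpha\{\alpha^\top\tilde Xw+\psi\},\qquad V'=\min_w\max_\alpha\{\|w\|\langle g,\alpha\rangle+\|\alpha\|\langle g',w\rangle+\psi\}.$$
Then $\mathbb P(V<x)\le2\mathbb P(V'\le x)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(V>x)\le2\mathbb P(V'\ge x)$.

Fix $(m,s)$. The margins are $mG_i+(\tilde Xw)_i$, where the $G_i$ are copies of $G$ and $\tilde X$ is an independent Gaussian matrix. Apply the first inequality on the sphere $\|w\|=s$ and the second on the ball $\|w\|\le s$. On the sphere, $w=-sg'/\|g'\|$ is optimal for every $\alpha$. So $V'/n$ equals
$$\max_{\alpha\in[0,1]^n}\Big\{\frac1n\sum_i\big[\mathcal H(\alpha_i)-\alpha_i(mG_i+sW_i)\big]-s\frac{\|g'\|\|\alpha\|}{n}\Big\},\qquad W_i=-g_i,$$
and on the ball it is no larger.

This quantity tends to $\Phi(m,s)$. Indeed $\|g'\|^2/n\to\kappa$, and the empirical law of $(G_i,W_i)$ can be coupled with $(G,W)$ at $L^1$ distance $o(1)$. Transferring $\alpha$ across the coupling by conditional expectation, in either direction, does not decrease $\mathbb E\mathcal H(\alpha)$, does not increase $\|\alpha\|_2$, and changes the linear term by $o(1)$.

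Uniformity follows from a finite grid, because $\Phi$ is Lipschitz and $L_n^{\mathcal H}$ is $\|X\|/\sqrt n$-Lipschitz. ∎

We will also use the implication
$$\|(a-mG-sW)_+\|_2>\sqrt\kappa\,s\quad\Longrightarrow\quad a\,\mathbb E\alpha>\langle(m,s),N(\alpha)\rangle\ \text{ for some }0\le\alpha\le1.\tag{4}$$
To see it, let $Y=(a-mG-sW)_+$ and $\alpha=\min(Y/b,1)$. As $b\to\infty$, $b$ times the difference of the two sides tends to $\|Y\|_2(\|Y\|_2-\sqrt\kappa s)>0$.

The main estimate is the slope of $f$ at the threshold.

**Lemma A.4.** *Let $\kappa=\kappa^*$. As $R\to\infty$, every subgradient of $f$ at $R$ is asymptotic to $-\Lambda(R)/R$, where*
$$\Lambda(R)=\frac{c_*\log\log R}{2(2\log R)^{3/2}} .$$

*Proof.* Let $\nu=\|F\|_2=\varsigma\sqrt{\kappa^*}$ and define
$$\mathcal E(b)=\mathbb E\mathcal H(\min(F/b,1)),\quad Q(b)=\mathbb E(F-b)_+^2,\quad\psi(b)=\frac{Q(b)}{2b},\quad\tilde f(R)=\max_{b\ge\nu}\{\mathcal E(b)-R\psi(b)\}.$$

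*Step 1: the slope of $\tilde f$.* On $(0,\infty)$, $F$ has density
$$q(x)=2\varphi(x)\,\mathbb E\sigma(-\gamma\rho x+\gamma\varsigma Z)\sim Ce^{-x^2/2-\gamma\rho x}.$$
Hence $Q\sim2q(b)/b^3$ and $-Q'\sim2q(b)/b^2$, so $-\psi'/\psi\sim b$ and $\log\psi\sim-b^2/2$. Moreover,
$$\mathcal E'(b)=-b^{-2}\,\mathbb E\Big[F\log\frac{b-F}F;\ 0<F<b\Big]\sim-\frac{c_*\log b}{b^2},$$
since the range $F>b/2$ is negligible by the tail estimate.

The objective defining $\tilde f$ tends to $0$ from above as $b\to\infty$, so its maximum is positive and attained. Any maximizer has $\psi(b)\le1/R$, and therefore $b\to\infty$ with $R$. Stationarity gives
$$R\psi(b)=\mathcal E'(b)\psi(b)/\psi'(b)\sim c_*b^{-3}\log b .$$
Taking logarithms yields $b^2\sim2\log R$, and then $R\psi(b)\sim\Lambda(R)$. The number $-\psi(b)$ is a subgradient of the convex function $\tilde f$ at $R$. Integrating, we get for each fixed $x>0$
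$$\tilde f(xR)-\tilde f(R)=-(\log x+o(1))\Lambda(R).\tag{5}$$

*Step 2: $f\le\tilde f+o(\Lambda)$.* Let $\Pi(\alpha)=\langle(\rho,\varsigma),N(\alpha)\rangle$, so that $f(R)\le\sup_\alpha\{\mathbb E\mathcal H(\alpha)-R\Pi(\alpha)\}$. Since $\tilde f>0$, we need only consider $\alpha\ne0$ with $\Pi(\alpha)\le1/R$. For $b=\nu/\|\alpha\|_2\ge\nu$,
$$\Pi(\alpha)\ge\nu\|\alpha\|_2-\mathbb E\alpha F=\frac b2\|\alpha-F/b\|_2^2\ge\psi(b),$$
where the last step uses $\alpha\le1$. The same display gives $\|\alpha-\min(F/b,1)\|_2^2\le C/R$. The entropy is $\frac12$-Hölder, so $\mathbb E\mathcal H(\alpha)\le\mathcal E(b)+CR^{-1/4}$.

*Step 3: $f\ge\tilde f-o(\Lambda)$.* Take a maximizer $b$ from Step 1, and write $Q=Q(b)$ and $\Delta=(F-b)_+$. Let $\phi$ be the multiple of $\mathbf 1\{1\le F\le2,\ G>0\}$ with $\mathbb E\phi G=1$. Set
$$a=F-\Delta+\zeta\phi,\qquad\zeta=\mathbb E\Delta G+\rho Q/2 .$$
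By Cauchy–Schwarz on $\{F>b\}$, both $\mathbb E\Delta G$ and $\mathbb E\Delta F$ are $o(\sqrt Q)$. Thus, for large $R$,
$$0\le a\le b,\qquad\|a-F\|_2^2\sim Q,\qquad\mathbb E(a-F)F=o(\sqrt Q).$$
Since $a$ vanishes where $F$ does,
$$\Pi(a)=\nu\|a\|_2-\mathbb EaF=\frac{\nu^2\|a-F\|_2^2-(\mathbb E(a-F)F)^2}{\nu\|a\|_2+\mathbb EaF}\sim\frac Q2 .$$
Stationarity in the definition of $\kappa^*$ gives $\mathbb EFG=0$, so the first coordinate of $N(a)$ equals $\rho Q/2$. Therefore $N(a)=\frac Q2((\rho,\varsigma)+o(1))$. Using $\alpha=a/b$ for every $(m,s)$, we obtain
$$f(R)\ge\mathbb E\mathcal H(\alpha)-R\|N(\alpha)\|\ge\mathcal E(b)-C|\zeta|^{1/2}-(1+o(1))R\psi(b).$$
This is $\tilde f(R)-o(\Lambda(R))$, because $\zeta^2\le Q\le2b/R$.

So (5) also holds for $f$. Bounding subgradients by secant slopes and letting $x\to1$ proves the lemma. ∎

*Proof of Theorem A.2(a).* The hypothesis of (4) holds with $a=0$ for every unit vector $(m,s)$ with $s\geq0$. By compactness and $\mathcal H\ge0$, we get $\Phi\ge cr$. By Lemma A.3, w.h.p. $\mathcal S$ misses a sphere of constant radius. Being convex and containing $0$, it lies inside that sphere. ∎

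*Proof of Theorem A.2(b).* Suppose the claim fails. Then there are $k\to\infty$, admissible values of $\kappa$, and for each $k$ a realization that violates the conclusion but has the following properties: (3) holds, the iterates lie in $\mathcal S$, and the bounds of Lemma A.3 hold with radius $t$ and tolerance $1/t$. We take limits along this deterministic sequence. By (3) with $v=\theta_0$, the first $k$ iterates have norm $O(\sqrt t)$.

Put $\Lambda=\Lambda(\sqrt t)$ and $R=\sqrt{t\Lambda}$, so that $\Lambda(R)\sim\Lambda$. Replacing $\kappa$ by $\kappa^*$ changes $\Phi(m,s)$ by at most $Cr/(\sqrt t\log t)=o(\Lambda)\,r/R$. Below, $\Phi$ and $f$ refer to $\kappa^*$.

*Step 1: points of $\mathcal S$ are asymptotically collinear.* The hypothesis of (4) holds with $a=0$ for every unit vector other than $(\rho,\varsigma)$. So for each $\iota>0$ there is $c_\iota>0$ such that $\Phi\ge c_\iota r$ whenever $|m-\rho r|\ge\iota r$. It follows that $\langle u,\theta\rangle=\rho\|\theta\|+o(R)$, uniformly over $\theta\in\mathcal S$ of norm $O(R)$.

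Apply this to two such points and to their midpoint. Since $\rho>0$, we get $\|\theta+\theta'\|=\|\theta\|+\|\theta'\|+o(R)$. The parallelogram law then gives
$$\|\theta-\theta'\|^2=(\|\theta\|-\|\theta'\|)^2+o(R^2).\tag{6}$$

*Step 2: an inequality for the norm.* Fix $y>0$ and let $v_y\in\mathcal S$ minimize $L_n$ on the ball of radius $yR$. Lemma A.3, the tangent line to $f$ at $yR$, and Lemma A.4 give, for $\|\theta\|=xR\le t$,
$$L_n(v_y)-L_n(\theta)\le\Lambda\Big[\frac{x-y}y+o(1)(1+x)\Big].$$
Taking $\theta=v_y$ shows that $\|v_y\|\sim yR$.

Let $x_j=\|\theta_j\|/R$. Insert the last display in (3) and sum, noting that $\eta\Lambda/R^2=1/k$. With $y=1$ this gives $(\max_{j\le k}x_j-1)_+^2\le C(1+\max_{j\le k}x_j)$, so the $x_j$ are bounded. Then (6) yields, uniformly in $i<j\le k$,
$$(x_j-y)^2-(x_i-y)^2\le\frac2k\sum_{l=i+1}^j\frac{x_l-y}y+o(1).\tag{7}$$

*Step 3: the limit.* Given $a\in(0,1)$, choose $y\in\{a,2a,\dots\}$ within $a$ of $x_i$. Only finitely many values of $y$ occur, so (7) gives
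$$|x_j-x_i|\le a+\sqrt{a^2+C(j-i)/(ka)}+o(1).$$
By Arzelà–Ascoli, along a subsequence $x_{\lfloor\tau k\rfloor}$ converges uniformly on $[0,1]$ to a continuous function $x(\tau)$. It satisfies $x(0)=0$ and
$$(x(\tau')-y)^2-(x(\tau)-y)^2\le2\int_\tau^{\tau'}\frac{x-y}y\qquad(y>0,\ \tau<\tau').$$
We conclude with Bénilan's (1972) uniqueness argument. The function $y(\tau)=\sqrt{2\tau+a^2}$ solves $y'=1/y$. The upper right Dini derivative of $(x(\tau)-y(\tau))^2$ is thus at most $2(x-y)/y-2(x-y)y'=0$. Hence $|x(1)-\sqrt{2+a^2}|\le a$ for every $a$, and $x(1)=\sqrt2$. This means
$$\|\theta_k\|^2\sim2t\Lambda(\sqrt t)\sim c_*\,t\log\log t/(\log t)^{3/2},$$
a contradiction. ∎

*Proof of Theorem A.2(c).* Fix a small $\iota>0$ and put $a_\pm=\varpi\pm\iota$. Constants $C$ do not depend on $\iota$. W.h.p. some unit vector $\bar w$ has all margins at least $a_-$.

For $a=a_+$, the hypothesis of (4) holds on the quarter circle by the definition of $\varpi$. It extends to $m<0$ because $G$ stochastically dominates $-G$, and to the half disc by scaling. Lemma A.3 with $\mathcal H(\alpha)=a_+\alpha$ therefore gives, w.h.p.,
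$$\min_{\|\theta\|\le1}\ \max_{\alpha\in[0,1]^n}\ \frac1n\sum_i\alpha_i(a_+-y_i\langle\theta,x_i\rangle)\ge c_\iota>0 .$$
Exchange the minimum and maximum and normalize the optimal $\alpha$. This produces a probability vector $\pi$ with $\pi_i\le C_\iota/n$ such that $z=\sum_i\pi_iy_ix_i$ has norm at most $a_+$. Since $\langle z,\bar w\rangle\ge a_-$, we have $\|z-a_-\bar w\|\le C\sqrt\iota$.

Let $l_k=\log(k+1)$ and $c_k=l_k/a_-$, so that $L_n(c_k\bar w)\le1/(k+1)$. Summing (3) with $v=c_k\bar w$ gives $\|\theta_k\|\le Cl_k$ and $L_n(\theta_k)\le Cl_k^2/k$ for $k\ge1$. By Jensen's inequality, $\ell(\langle z,\theta_k\rangle)\le C_\iota L_n(\theta_k)$. Hence $\langle z,\theta_k\rangle\ge(1-\iota)l_k-C_\iota$, and
$$c_k-\langle\bar w,\theta_k\rangle\le C\sqrt\iota\,l_k+C_\iota .$$
For $E_k=\|\theta_k-c_k\bar w\|^2$, inequality (3) now gives
$$E_{k+1}\le E_k+\frac{2\eta}{k+1}+2(c_{k+1}-c_k)\big(c_{k+1}-\langle\bar w,\theta_{k+1}\rangle\big)\le E_k+\frac{C\sqrt\iota\,l_{k+1}+C_\iota}{k+1}.$$
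So $E_k\le C\sqrt\iota\,l_k^2+C_\iota l_k$ for all $k\ge1$. Choose $\iota$ small and then $k_0$ large. ∎

### A.2 Early Learning

We now turn to Theorem A.1. The gradients and Hessians of $L$ and $M$ are bounded and Lipschitz, with constants independent of $p$.

**Lemma A.5.** *For all $\theta\ne\theta^*$, $\langle\nabla M(\theta),\nabla L(\theta)\rangle>0$. On any fixed ball this inner product is at least $c\|\theta-\theta^*\|^2$, with $c>0$ independent of $p$.*

*Proof.* Let $U=\langle\theta,x\rangle$, $V=\langle\theta^*,x\rangle$ and $\bar\sigma=\sigma-\frac12$. Integration by parts gives
$$\tfrac12\nabla M=a\theta-b\theta^*,\qquad a=\mathbb E(\bar\sigma\sigma')'(U)-\mathbb E[\bar\sigma(V)\sigma''(U)],\qquad b=\mathbb E[\sigma'(U)\sigma'(V)]>0.\tag{8}$$
Because $\sigma'$ is even and decreasing on $[0,\infty)$, for $z,z'\ge0$ we have
$$0\le\sigma(z+z')-\sigma(z)\le\sigma(z)-\sigma(z-z'),\qquad\sigma'(z+z')\le\sigma'(z-z').\tag{9}$$

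*Case $0\le m<\gamma$.* For $r>0$, the first term of $a$ equals $\mathbb E[U\bar\sigma(U)\sigma'(U)]/r^2>0$. Also $U\,\mathbb E[\bar\sigma(V)\mid U]\ge0$ and $U\sigma''(U)\le0$, so $a>0$. The components of the two gradients orthogonal to $u$ are therefore nonnegative multiples of $w$.

Along $u$, we have $\langle u,\nabla L\rangle\le h(m)-h(\gamma)<0$. Writing $U=mZ+sW$,
$$\tfrac12\langle u,\nabla M\rangle=\mathbb E[Z(\sigma(U)-\sigma(\gamma Z))\sigma'(U)]<\mathbb E[Z(\sigma(U)-\sigma(mZ))\sigma'(U)]\le0 .$$
The last step restricts to $Z>0$ by symmetry, pairs $W$ with $-W$, and uses (9).

*Case $m<0$ or $m\ge\gamma$.* The components orthogonal to $\theta$ are both negative multiples of the projection of $\theta^*$. Let $Z=U/r$, $\chi=m/r$ and $g(z)=\mathbb E[\sigma(V)\mid Z=z]$. The radial components are
$$\mathbb E[Z(\sigma(rZ)-g(Z))]\qquad\text{and}\qquad2\,\mathbb E[Z\sigma'(rZ)(\sigma(rZ)-g(Z))].$$
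For $z>0$, (9) gives $g(z)\le\sigma(\gamma\chi_+z)<\sigma(rz)$. By symmetry, both components are positive.

At $\theta^*$ the two Hessians are positive definite and commute, which gives the quadratic bound nearby. It extends to any ball by compactness in $(m,s)$. ∎

Put
$$\epsilon=\sqrt{p/n},\qquad\xi=-\nabla L_n(\theta^*),\qquad D=\nabla^2L_n-\nabla^2L .$$
Let $\mathcal B$ be the ball of radius $R_0=\gamma+\gamma_0+1$ around $\theta^*$.

**Lemma A.6.** *Let $\epsilon$ be below a small constant. With probability at least $1-Ce^{-p}$,*
$$\|\xi\|+\|D(\theta^*)\|\le C\epsilon,\qquad\|D(\theta)-D(\theta^*)\|\le C\epsilon\sqrt{\|\theta-\theta^*\|+\epsilon}\quad\text{for all }\theta\in\mathcal B.\tag{10}$$
*With probability at least $1-Cp^{-1/2}$,*
$$|\langle u,\theta_0\rangle|+\frac{|\langle\xi,u\rangle|+|\langle\xi,\theta_0\rangle|}\epsilon+\frac{\big|\|\xi\|^2-\lambda_2\epsilon^2\big|+|\langle\xi,D(\theta^*)u\rangle|}{\epsilon^2}\le p^{-1/4}.\tag{11}$$

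*Proof.* The bounds at $\theta^*$ follow from Bernstein's inequality and a $\frac14$-net of the sphere.

For $j\ge0$, take a $2^{-j}R_0$-net $\mathcal N_j$ of $\mathcal B$ that contains $\theta^*$ and has at most $(3\cdot2^j)^p$ points. Let $\theta\in\mathcal N_j$ and $\theta'\in\mathcal N_{j+1}$ be within $2^{1-j}R_0$, and let $v$ be a unit vector. The variable $Y=(\sigma'(\langle\theta,x\rangle)-\sigma'(\langle\theta',x\rangle))\langle v,x\rangle^2$ satisfies, for integers $q\ge2$,
$$\mathbb E|Y|^q\le\mathbb E[\langle\theta-\theta',x\rangle^2\langle v,x\rangle^{2q}]\le C^qq!\,4^{-j}.$$
Bernstein's inequality and a union bound show that, with probability at least $1-e^{-(j+1)p}$, all such pairs satisfy
$$\|D(\theta)-D(\theta')\|\le C\big(2^{-j}\sqrt{j+1}\,\epsilon+(j+1)\epsilon^2\big).$$

Let $J$ be the first index with $2^{-J}\le\epsilon^4$. Given $\theta$, start from $\theta^*$ at the last level $j\le J$ with $\|\theta-\theta^*\|\le2^{-j}R_0$, and follow nearest net points down to some $\theta'\in\mathcal N_J$. The increments sum to at most $C\epsilon\|\theta-\theta^*\|^{1/2}+C\epsilon^2\log^2(1/\epsilon)$.

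It remains to compare $\theta$ with $\theta'$. On the event $\|X\|\le3\sqrt n$, the set $I=\{i:|\langle\theta-\theta',x_i\rangle|>\epsilon^2\}$ has at most $Cn\epsilon^4\le p$ elements. There are at most $e^p$ sets of this size. So with probability at least $1-2e^{-p}$, all the corresponding row submatrices satisfy $\|X_I\|\le4\sqrt p$. Then
$$\|D(\theta)-D(\theta')\|\le(\epsilon^2\|X\|^2+\|X_I\|^2)/n+C\epsilon^4\le C\epsilon^2,$$
which proves (10).

Given $X$, the vector $\xi$ is centered with covariance $\nabla^2L_n(\theta^*)/n$, and $D(\theta^*)$ is a function of $X$. Hence $\mathbb E[\langle\xi,D(\theta^*)u\rangle^2\mid X]\le C\epsilon^4/p$ whenever $\|D(\theta^*)\|\le C\epsilon$. Also $\mathbb E\|\xi\|^2=(\lambda_1+(p-1)\lambda_2)/n$ and $\operatorname{Var}\|\xi\|^2\le C(p/n^2+p^2/n^3)\le C\epsilon^4/p$. The first two terms of (11) have second moments $O(1/p)$. Chebyshev's inequality finishes the proof. ∎

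*Proof of Theorem A.1(a).* With probability at least $1-e^{-cp}$, $\|\theta_0-\theta^*\|\ge\gamma/2$. Let $\epsilon_0$ be a small constant.

Suppose that $\epsilon\le\epsilon_0$ and (10) holds. On $\mathcal B$ we have $cI\preceq\nabla^2L_n\preceq I$ and $\|\nabla L_n-\nabla L\|\le C\epsilon$. So $L_n$ has a minimizer $\hat\theta$ within $C\epsilon$ of $\theta^*$. By induction the iterates stay in $\mathcal B$, and $d_k=\theta_k-\hat\theta$ satisfies
$$(1-\eta)\|d_k\|\le\|d_{k+1}\|\le(1-c\eta)\|d_k\|.\tag{12}$$
Thus $e_k=\|\theta_k-\theta^*\|\ge c\sqrt\epsilon$ whenever $\eta k\le\frac14\log(1/\epsilon)$. For these $k$, Lemma A.5 gives
$$M(\theta_{k+1})-M(\theta_k)\le-\eta(ce_k^2-C\epsilon e_k)+C\eta^2(e_k+\epsilon)^2\le-c'\eta\epsilon,$$
provided $\epsilon_0$ and $\eta_0$ are small.

Suppose now that $\epsilon>\epsilon_0$, and put $S=1+p/n$ and $g_0=\nabla M(\theta_0)$. By Lemma A.5 and sub-Gaussian concentration, with probability at least $1-Ce^{-cn}$,
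$$\langle g_0,\nabla L_n(\theta_0)\rangle\ge c_1,\qquad\|Xg_0\|\le C\sqrt n,\qquad\|X\|^2\le5nS .$$
Then $\|\nabla L_n\|\le\sqrt{5S}$ everywhere. For $\theta'$ on the segment $[\theta_k,\theta_{k+1}]$,
$$\begin{aligned}|\langle\nabla M(\theta'),\nabla L_n(\theta_k)\rangle-\langle g_0,\nabla L_n(\theta_0)\rangle|&\le C\|\theta'-\theta_0\|\sqrt S+\tfrac1n\|Xg_0\|\|X(\theta_k-\theta_0)\|\\&\le C\eta(k+1)S .\end{aligned}$$
By the mean value theorem, $M$ drops by at least $c_1\eta/2$ whenever $\eta(k+1)\le c/S$. Finally, $\log(1+n/p)\le C/S$ in this regime. ∎

*Proof of Theorem A.1(b).* Let $\iota=\sqrt{n/p}$. With probability at least $1-Ce^{-cn}$, the singular values of $X$ lie in $[\sqrt p/2,2\sqrt p]$, and
$$\|Xu\|+\|X\theta_0\|\le C\sqrt n,\qquad|\langle u,\theta_0\rangle|\le C\iota .$$
The displacement $d=\theta_k-\theta_0$ lies in the row space of $X$, so $|\langle u,d\rangle|+|\langle\theta_0,d\rangle|\le C\iota\|d\|$.

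The identity $\bar\sigma^2=\frac14-\sigma'$ and the Gaussian covariance formula give
$$M(\theta)=\tfrac12-\mu(\gamma)-\mu(r)-2\langle\theta,\theta^*\rangle J(\theta),$$
$$J(\theta)=\int_0^1\mathbb E\big[\sigma'(\langle\theta,x\rangle)\,\sigma'(\langle\theta^*,\tau x+\sqrt{1-\tau^2}\,x'\rangle)\big]\,d\tau,$$
where $x'$ is an independent copy of $x$. The function $J$ is Lipschitz, and $0\le J\le C/(1+r)$. So the last term of $M$ changes by at most $C\iota\min(\|d\|,1)$ between $\theta_0$ and $\theta_k$.

As a function of $r^2\in[0,\infty)$, $-\mu(r)$ has a continuous positive derivative. If $\|d\|\ge C\iota$, then $r^2-\gamma_0^2\ge\|d\|^2/2$, so $-\mu(r)$ increases by at least $c\min(\|d\|,1)^2$. Hence, for a large constant $C_1$ and small $\iota$, $M(\theta_k)>M(\theta_0)$ whenever $\|d\|\ge C_1\iota$.

If instead $\|d\|<C_1\iota$, then $\|X\theta_k\|\le C\sqrt n$, and Jensen's inequality gives $L_n(\theta_k)\ge2c_2$ for a constant $c_2>0$. Choose $b$ with $\ell(b)\le c_2$. The system $Xv=by$ has a solution with $\|v-\theta_0\|\le C\iota$. Summing (3) gives $L_n(\theta_k)\le c_2+C\iota^2/(\eta k)$. So this case is impossible once $\eta k\ge C'n/p$. ∎

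Parts (c) and (d) need two more lemmas. The first identifies the side from which the trajectory approaches its limit.

**Lemma A.7.** *For $\eta\le1$, the limit $A$ exists. There is $\gamma_c=\gamma_c(\gamma,\eta)>\gamma$, bounded uniformly in $\eta$, such that $A>0$ for $\gamma_0<\gamma_c$ and $A<0$ for $\gamma_0>\gamma_c$.*

*Proof.* Since $L$ is strongly convex on bounded sets, (2) converges geometrically to $(\gamma,0)$. Consequently $s_k=O(\beta_2^k)$. Moreover,
$$\gamma-m_{k+1}=b_k(\gamma-m_k)-\eta m_k(\mu(m_k)-\mu(r_k)),$$
where $b_k=1-\eta\int_0^1h'(m_k+\tau(\gamma-m_k))\,d\tau\ge\frac34$ tends geometrically to $\beta$. The subtracted term lies in $[0,Cs_k]$. Divide by $b_0\cdots b_k$, which is asymptotic to a positive multiple of $\beta^k$, and use $\beta_2<\beta$. This shows that $A$ exists, and that $A<0$ if some $m_k>\gamma$. The convergence is locally uniform in $\gamma_0$, so $A$ is continuous.

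On the quadrant $m,s\ge0$, the Jacobian of (2) has nonnegative entries, with diagonal entries at least $\frac34$. So if $\gamma_0'>\gamma_0$, then $m_k'\ge m_k$ and $s_k'>s_k$. Direct substitution gives $m_2'>m_2$. At each later step, $m_k'-m_k$ is multiplied by at least a positive factor that tends geometrically to $\beta$. Hence $A$ is strictly decreasing in $\gamma_0$.

If $\gamma_0\le\gamma$, the triangle inequality gives $r_{k+1}\le r_k+\eta(h(\gamma)-h(r_k))$, and $r_1<\gamma$. Thus $\gamma-m_k\ge\gamma-r_k\ge c\beta^k$ for $k\geq1$, and $A>0$.

Finally, let $T=3\gamma/h(\gamma)$. While $\eta k\le T+1$, we have $m_k\le(T+1)h(\gamma)$ and $s_k\ge\gamma_0e^{-T-1}$. If $\gamma_0$ exceeds a constant depending only on $\gamma$, then $\mu(r_k)m_k\le h(\gamma)/2$ on this range. So some $m_k>\gamma$, and $A<0$. ∎

The last lemma is deterministic. Define
$$\Gamma=K\epsilon^2+\langle\xi,u\rangle/\lambda_1,\qquad\omega=\epsilon^2+|\langle\xi,u\rangle|+|\langle\xi,\theta_0\rangle| .$$

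**Lemma A.8.** *Fix $\eta\le\eta_0$ and $\gamma_0\ne\gamma_c$. Consider a sequence of realizations satisfying (10) and (11), with $p\to\infty$, $\epsilon\to0$ and $\omega=O(|\Gamma|)$. Eventually the following holds. If $A\Gamma<0$, then $k^*=\infty$. If $A\Gamma>0$, then $k^*<\infty$, the error increases strictly at every step $k>k^*$, and*
$$\frac{2\beta}{1+\beta}-o(1)\le\frac{A\beta^{k^*}}\Gamma\le\frac2{1+\beta}+o(1).\tag{13}$$

*Proof.* Note that $\omega=o(\epsilon)$. Put
$$\hat r=\|\hat\theta\|,\qquad e=\hat\theta/\hat r,\qquad\hat\chi=\langle e,u\rangle,\qquad P=I-ee^\top,\qquad g=Pu .$$

*Step 1: the limit point.* The equation $\nabla L_n(\hat\theta)=0$ reads
$$h(\hat r)e-h(\gamma)u=\xi-\bar D(\hat\theta-\theta^*),\tag{14}$$
where $\bar D=D(\theta^*)+o(\epsilon)$ is the average of $D$ over $[\theta^*,\hat\theta]$. Linearizing the left side gives $\hat\theta-\theta^*=\xi/\lambda_2+o(\epsilon)$. Applying $P$ to (14) and using $\langle\xi,e\rangle=O(\omega)$ gives
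$$g=-\xi/h(\gamma)+O(\omega),\qquad1-\hat\chi=\frac{\|g\|^2}{1+\hat\chi}\sim\frac{\epsilon^2}{2\gamma^2\lambda_2}.\tag{15}$$
Pairing (14) with $u$ and using (11) gives $\hat\chi h(\hat r)-h(\gamma)=\langle\xi,u\rangle+o(\epsilon^2)$. Therefore
$$\lambda_1(\hat r-\gamma)=\frac{\epsilon^2}{2\gamma}+\langle\xi,u\rangle+o(\omega).$$

Now regard $M$ as a function of $r$ and the cosine $\chi=m/r$. Price's formula gives $\partial_\chi M=-2r\gamma\,\mathbb E[\sigma'(U)\sigma'(V)]$, and iterating it shows that $M$ is smooth up to $\chi=1$. At $(r,\chi)=(\gamma,1)$,
$$\partial_rM=0,\qquad\partial_r^2M=2B_1,\qquad\partial_r\partial_\chi M=-\gamma(B_0+B_1).$$
The last identity uses $2\gamma\,\mathbb E[Z\sigma'(\gamma Z)\sigma''(\gamma Z)]=B_1-B_0$. Hence
$$\langle\nabla M(\hat\theta),e\rangle=2B_1(\hat r-\gamma)+\gamma(B_0+B_1)(1-\hat\chi)+o(\omega)=2B_1\Gamma+o(\omega).\tag{16}$$

*Step 2: the approach is radial.* Let $k_1=\lceil\sqrt{\log(1/\epsilon)}\rceil$. The proof of part (a) shows that $k^*>k_1$. From here on, $o(\cdot)$ is uniform over $k\ge k_1$, and constants may depend on $\eta$.

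Put $\delta_k=\langle e,d_k\rangle$, $q_k=\|Pd_k\|/|\delta_k|$ and $\nu_k=\epsilon+\exp(-ck)$. By (10) and (12),
$$d_{k+1}=(\beta ee^\top+\beta_2P+O(\nu_k))\,d_k .$$
Whenever $q_k\le1$ and $\nu_k$ is small, this implies
$$\delta_{k+1}=(\beta+O(\nu_k))\delta_k,\qquad q_{k+1}\le(\beta_2/\beta)q_k+O(\nu_k).\tag{17}$$

For each fixed $k$, the pair $(\delta_k,\|Pd_k\|)$ converges to the population values $(m_k-\gamma,s_k)$ from (2). Since $A\ne0$, there is a large fixed $k_0$ such that eventually $q_{k_0}\le1$ and $A\delta_{k_0}<0$. By induction, (17) holds for all $k\ge k_0$. Therefore
$$A\delta_k<0,\qquad d_k=\delta_k(u+o(1)),\qquad\delta_{k+1}=(\beta+o(1))\delta_k .$$
As $k_0$ can be taken arbitrarily large, we also get $\delta_k=-(A+o(1))\beta^k$ for $k_1\le k=O(\log(1/\epsilon))$.

*Step 3: the change of angle is negligible.* Let $z_k=\langle g,d_k\rangle$. Since $g\perp\hat\theta$, equation (1) gives the exact recursion
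$$z_{k+1}=(1-\eta\mu(\|\theta_k\|))z_k-\eta\langle g,\bar D_kd_k\rangle,$$
where $\bar D_k$ is the average of $D$ over $[\hat\theta,\theta_k]$. By (15), $z_0=\langle g,\theta_0\rangle=O(\omega)$. The forcing term is $O(\epsilon^2\|d_k\|)$ for all $k$, so $z_{k_0}=O(\omega)$.

For $k\ge k_0$, the forcing term equals $\eta\delta_k\langle\xi,D(\theta^*)u\rangle/h(\gamma)$ up to an error
$$O\big(\epsilon^2|\delta_k|(\omega/\epsilon+\sqrt{\nu_k}+q_k)\big).$$
By (11), it is $o(\epsilon^2|\delta_k|)$ uniformly over $k\ge k_1/2$. For large $k_0$, the homogeneous part of the recursion contracts $|z_k/\delta_k|$ by a fixed factor below one, because $\beta_2<\beta$. Hence $z_k=o(\omega|\delta_k|)$.

*Step 4: the signs of the increments.* By (8), $P\nabla M(\hat\theta)$ is a bounded multiple of $g$. Taylor's formula, (16) and Steps 2 and 3 give
$$M(\theta_k)-M(\hat\theta)=B_1\delta_k\big[\delta_k+2\Gamma+o(|\delta_k|+\omega)\big].$$
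Subtracting consecutive values,
$$M(\theta_{k+1})-M(\theta_k)=-B_1(1-\beta)\,\delta_k\big[(1+\beta)\delta_k+2\Gamma+o(|\delta_k|+|\Gamma|)\big].$$

If $A\Gamma<0$, then $\delta_k$ and $\Gamma$ have the same sign, and every increment is negative.

If $A\Gamma>0$, the increment has the sign of $1-Y_k+o(1+Y_k)$, where $Y_k=(1+\beta)|\delta_k|/(2|\Gamma|)$. Here $Y_{k_1}\to\infty$ and $Y_{k+1}/Y_k=\beta+o(1)$. So $k^*$ is finite, $Y_{k^*}\le1+o(1)$ and $Y_{k^*-1}\ge1-o(1)$. For $k>k^*$ we have $Y_k\le\beta+o(1)$, so the increment is positive. Since $|\Gamma|\ge c\epsilon^2$, we have $k^*=O(\log(1/\epsilon))$, and Step 2 gives (13). ∎

*Proof of Theorem A.1(c).* By Chebyshev's inequality,
$$|\langle\xi,u\rangle|+|\langle\xi,\theta_0\rangle|\le\epsilon^2(\sqrt n/p)^{1/2}$$
with probability at least $1-C\sqrt n/p$. If no $\kappa_0$ worked, we could select realizations that satisfy this bound, (10) and (11), but violate the conclusion, with $\epsilon\to0$ and $p/\sqrt n\to\infty$. Along them, $\omega\sim p/n$ and $\Gamma\sim Kp/n$. Lemmas A.7 and A.8 then give a contradiction, because the interval $[2\beta/(1+\beta),\,2/(1+\beta)]$ lies strictly inside $(\beta,1/\beta)$. ∎

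*Proof of Theorem A.1(d).* By the central limit theorem, $\sqrt n\,\Gamma$ converges in law to $\mathcal N(K\zeta,1/\lambda_1)$, and $\sqrt n\,\omega$ is tight. So $\omega/|\Gamma|$ is tight. Applying Lemma A.8 on the events $\{\omega\le C|\Gamma|\}$ and letting $C\to\infty$ gives $\mathbb P(k^*<\infty)=\mathbb P(A\Gamma>0)+o(1)$, which has the stated limit. ∎
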